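\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}

\newcommand{\tp}{^{\intercal}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\zero}{\mathbf{0}}

\begin{document}

\title{A Short Proof of the Spectrum Criterion for the Delay-Free Form of a
Lyapunov Equation with Distributed Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a linear retarded system with one constant delay and a distributed delay with
matrix-exponential kernel, Gumussoy and Abu-Khalaf replaced the delay Lyapunov
equation by an ordinary differential equation with split-boundary conditions. They
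showed that this problem is uniquely solvable for every weight if and only if no two
characteristic roots, equal or distinct, sum to zero. We give a short, self-contained
proof under the same assumptions. Because left and right matrix multiplications
commute, the derivative of a solution of the homogeneous problem, suitably
parametrized, is again a solution. An eigenvector of differentiation then exhibits a
pair of opposite roots. The same criterion for the delay Lyapunov equation follows
by symmetry.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $h\ge0$, and consider the retarded system
\begin{equation}\label{eq:sys}
\dot x(t)=A_0x(t)+A_1x(t-h)+\int_{-h}^0A_D(\theta)x(t+\theta)\,d\theta,
\qquad A_D(\theta)=C_de^{A_d\theta}B_d .
\end{equation}
All matrices are real. The sizes of $A_0$ and $A_1$ are $n\times n$, and those of
$C_d$, $A_d$, $B_d$ are $n\times n_d$, $n_d\times n_d$, $n_d\times n$. Given a real
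symmetric weight $Q$, the delay Lyapunov equation of \eqref{eq:sys} asks for a
continuous function $P:[-h,h]\to\mathbb{R}^{n\times n}$ such that, for
$\tau\in[0,h]$,
\begin{subequations}\label{eq:dde}
\begin{align}
\dot P(\tau)&=P(\tau)A_0+P(\tau-h)A_1+\int_{-h}^0P(\tau+\theta)A_D(\theta)\,d\theta,
\label{eq:dde-dyn}\\
P(-\tau)&=P(\tau)\tp,\label{eq:dde-sym}\\
-Q&=P(0)A_0+P(-h)A_1+A_0\tp P(0)+A_1\tp P(h)
+\int_{-h}^0\big[P(\theta)A_D(\theta)+A_D(\theta)\tp P(-\theta)\big]\,d\theta .
\label{eq:dde-alg}
\end{align}
\end{subequations}
Following \cite{GA}, we call \eqref{eq:dde} the DDEc, a delay differential equation
with coupling conditions. When \eqref{eq:sys} is exponentially stable, $P$ supplies
the kernels that express the cost $\int_0^\infty x(t)\tp Qx(t)\,dt$ in terms of the
initial function \cite{Kh06,KhBook}.

Gumussoy and Abu-Khalaf \cite{GA} compute $P$ from a delay-free boundary value
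problem, the ODEc \eqref{eq:odec} below. Their main result, \cite[Theorem~1]{GA},
says that the ODEc has a unique solution for every $Q$ exactly when \eqref{eq:sys}
has no characteristic root $\lambda$ for which $-\lambda$ is also a root. We reprove
it for every $h\ge0$, with no assumption of stability and no assumption of minimality
on $(C_d,A_d,B_d)$. The proof needs only elementary calculus and the fact that a
linear map of a nonzero finite-dimensional complex space has an eigenvector.

Section~\ref{sec:background} compares the argument with earlier ones and fixes
notation. Section~\ref{sec:main} proves the criterion, first for the ODEc and then for
the DDEc. Section~\ref{sec:analytic} records the resulting formula for $P$, an
example, and an extension of the DDEc argument to arbitrary delay measures.
Section~\ref{sec:conclusion} concludes.

\section{Background}\label{sec:background}

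\subsection{Origins of the Problem}

A delay-free system for exponential kernels was proposed by Kharitonov \cite{Kh06}.
Its boundary conditions were shown in \cite{AG} to be linearly dependent.
Aliseyko \cite{Al} addressed this by adding conditions of integral type, whereas the
ODEc of \cite{GA} has only algebraic conditions at the two endpoints.

The hard direction in \cite{GA} is that a nonzero homogeneous solution of the ODEc
forces a pair of opposite roots. It is proved in two stages, modeled on the
single-delay case \cite[Ch.~2]{KhBook}; see also \cite{KP}. The first stage
\cite[Lemma~5]{GA} shows that two components of the solution are translates of each
other on the whole real line. For this, their difference is placed in a second-order
system with seven auxiliary integral states. The second stage expands the solution
into exponentials with polynomial coefficients and compares leading terms. We need
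neither stage. Both are replaced by Lemma~\ref{lem:derivative}, whose proof stays on
$[-h,h]$ and consists of writing one double integral in two ways.

For the DDEc itself the criterion is known as the Lyapunov condition; see
\cite{Hu,KhBook}. Aleksandrova and Vel\'azquez \cite{AV} recently obtained a version
for periodic systems with one constant delay, through an operator Lyapunov equation
on a Hilbert space. These results concern solutions with the symmetry
\eqref{eq:dde-sym}, which the ODEc does not impose. We use none of them.

Several of our ingredients are borrowed. Lemma~\ref{lem:glue} is a rearrangement of
\cite[Lemma~1]{GA}, and the rank-one exponential solutions that prove the easy
direction are those of \cite{GA,KhBook}. Finding an eigenfunction in a
finite-dimensional invariant null space is the closing step of the
compactness--uniqueness method of Bardos, Lebeau and Rauch \cite{BLR}. It was used to
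invert Fredholm transformations in \cite[Lemma~2.2]{CHO}, and for integral delay
equations in \cite{Au}. There is also a close parallel with the continuous analogue of
the Sylvester resultant \cite{GH}, whose null space is described by common zeros
under a commutativity hypothesis \cite{GKL}. Our contribution is the observation that
the homogeneous ODEc has such an invariance, and the proof that results from it.

\subsection{Notation}

The symbol $\tp$ denotes transposition without conjugation. We collect the
coefficients of \eqref{eq:sys} in the matrix measure
\[
d\eta(\theta)=A_0\,\delta_0(d\theta)+A_1\,\delta_{-h}(d\theta)+A_D(\theta)\,d\theta
\]
on $[-h,0]$, where $\delta_a$ is the unit mass at $a$. Integrals against $\eta$ are
over this closed interval. The characteristic matrix of \eqref{eq:sys} is
\[
\Delta(\lambda)=\lambda I-\int e^{\lambda\theta}\,d\eta(\theta).
\]
On a continuous function $U:[-h,h]\to\mathbb{C}^{n\times n}$, the measure acts from
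the right and from the left:
\[
(\cR U)(\tau)=\int U(\tau+\theta)\,d\eta(\theta)\quad(0\le\tau\le h),\qquad
(\cL U)(\tau)=\int d\eta(\sigma)\tp\,U(\tau-\sigma)\quad(-h\le\tau\le0).
\]
A differential equation on a closed interval refers to one-sided derivatives at the
endpoints, and is void if the interval is a point.

\section{Main Result}\label{sec:main}

\subsection{The Split-Boundary Problem (ODEc)}

The unknowns of the ODEc are matrix functions on $\mathbb{R}$: $\Omega_1,\Omega_2$ of
size $n\times n$, $\Omega_3,\Omega_4$ of size $n\times n_d$, and $\Omega_5,\Omega_6$
of size $n_d\times n$. With $G(\theta)=C_de^{A_d\theta}$, the problem of \cite{GA}
reads
\begin{subequations}\label{eq:odec}
\begin{gather}
\begin{aligned}
\dot\Omega_1&=\Omega_1A_0+\Omega_2A_1+(\Omega_3+\Omega_4)B_d,&\qquad
\dot\Omega_2&=-A_1\tp\Omega_1-A_0\tp\Omega_2-B_d\tp(\Omega_5+\Omega_6),\\
\dot\Omega_3&=-\Omega_3A_d+\Omega_1C_d,&
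\dot\Omega_4&=-\Omega_4A_d-\Omega_2G(-h),\\
\dot\Omega_5&=A_d\tp\Omega_5+G(-h)\tp\Omega_1,&
\dot\Omega_6&=A_d\tp\Omega_6-C_d\tp\Omega_2,
\end{aligned}\label{eq:ode}\\[3pt]
-Q=\Omega_1(0)A_0+\Omega_2(0)A_1+\Omega_4(0)B_d
+A_1\tp\Omega_1(h)+A_0\tp\Omega_2(h)+B_d\tp\Omega_5(h),\label{eq:ode-alg}\\
\Omega_1(0)=\Omega_2(h),\label{eq:ode-match}\\
\Omega_3(0)=\zero,\quad\Omega_4(h)=\zero,\quad
\Omega_5(0)=\zero,\quad\Omega_6(h)=\zero.\label{eq:ode-zero}
\end{gather}
\end{subequations}
It has $n_s=2n^2+4nn_d$ scalar states and the same number of scalar boundary
conditions. In this subsection $Q$ need not be symmetric, and the two lemmas allow
complex solutions. We first join $\Omega_2$ and $\Omega_1$ end to end.

\begin{lem}\label{lem:glue}
The formulas
\begin{equation}\label{eq:glue}
U(\tau)=\Omega_1(\tau),\qquad U(\tau-h)=\Omega_2(\tau)\qquad(0\le\tau\le h)
\end{equation}
put the solutions of the ODEc \eqref{eq:odec} in one-to-one correspondence with the
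continuous functions $U$ on $[-h,h]$ that satisfy
\begin{equation}\label{eq:two}
\dot U=\cR U\ \text{ on }[0,h],\qquad
\dot U=-\cL U\ \text{ on }[-h,0],\qquad
(\cR U)(0)+(\cL U)(0)=-Q .
\end{equation}
\end{lem}

\begin{proof}
Solutions of \eqref{eq:ode} extend uniquely from $[0,h]$ to $\mathbb{R}$, so we work
on $[0,h]$. Condition \eqref{eq:ode-match} says that \eqref{eq:glue} defines a single
continuous function $U$. Given $U$, the last four equations of \eqref{eq:ode},
together with \eqref{eq:ode-zero}, are four linear initial value problems. Since
$\dot G=GA_d$ and $G(0)=C_d$, their unique solutions are
\begin{align*}
\Omega_3(\tau)&=\int_0^\tau U(s)G(s-\tau)\,ds,&
\Omega_4(\tau)&=\int_{\tau-h}^0U(s)G(s-\tau)\,ds,\\
\Omega_5(\tau)&=\int_0^\tau G(\tau-h-s)\tp U(s)\,ds,&
\Omega_6(\tau)&=\int_{\tau-h}^0G(\tau-h-s)\tp U(s)\,ds.
\end{align*}
Adding them in pairs and using $GB_d=A_D$ gives
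\[
(\Omega_3+\Omega_4)(\tau)B_d=\int_{-h}^0U(\tau+\theta)A_D(\theta)\,d\theta,\qquad
B_d\tp(\Omega_5+\Omega_6)(\tau)=\int_{-h}^0A_D(\sigma)\tp U(\tau-h-\sigma)\,d\sigma .
\]
Hence the right-hand sides of the equations for $\Omega_1$ and $\Omega_2$ are
$(\cR U)(\tau)$ and $-(\cL U)(\tau-h)$. Because $\Omega_3(0)$ and $\Omega_6(h)$
vanish, the right-hand side of \eqref{eq:ode-alg} is $(\cR U)(0)+(\cL U)(0)$. The
three remaining requirements of the ODEc are therefore exactly \eqref{eq:two}.
\end{proof}

Let $\cK$ be the complex vector space of solutions of \eqref{eq:two} with $Q=\zero$.

\begin{lem}\label{lem:derivative}
Let $h>0$. Every $U\in\cK$ is continuously differentiable on $[-h,h]$, and
$\dot U\in\cK$.
\end{lem}

\begin{proof}
The functions $\cR U$ and $\cL U$ are continuous, and they agree up to sign at $0$:
$(\cR U)(0)=-(\cL U)(0)$. So $Z=\dot U$ exists and is continuous on all of $[-h,h]$.
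We may thus differentiate the first two equations of \eqref{eq:two} under the
integral sign, which yields $\dot Z=\cR Z$ on $[0,h]$ and $\dot Z=-\cL Z$ on
$[-h,0]$. Finally, $(\cR Z)(0)$ involves only the values of $Z$ on $[-h,0]$, where
$Z=-\cL U$, and $(\cL Z)(0)$ involves only those on $[0,h]$, where $Z=\cR U$. By
Fubini's theorem,
\begin{equation}\label{eq:fubini}
(\cR Z)(0)=-\iint d\eta(\sigma)\tp\,U(\theta-\sigma)\,d\eta(\theta)=-(\cL Z)(0).
\end{equation}
Therefore $Z\in\cK$.
\end{proof}

\begin{defn}\label{def:spectrum}
Let $\Lambda=\{\lambda\in\mathbb{C}:\det\Delta(\lambda)=0\}$. System \eqref{eq:sys}
satisfies the \emph{spectrum condition} if $\Lambda\cap(-\Lambda)=\emptyset$.
\end{defn}

\begin{thm}[cf.\ {\cite[Theorem~1]{GA}}]\label{thm:ode}
For system \eqref{eq:sys} with any $h\ge0$, the following are equivalent:
\begin{enumerate}
\item[(i)] the spectrum condition holds;
\item[(ii)] the ODEc \eqref{eq:odec} has exactly one solution for every
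$Q\in\mathbb{R}^{n\times n}$;
\item[(iii)] the ODEc \eqref{eq:odec} has exactly one solution for some
$Q\in\mathbb{R}^{n\times n}$.
\end{enumerate}
\end{thm}

\begin{proof}
The boundary conditions form a square real linear system for the $n_s$ initial values
of \eqref{eq:ode}, and $Q$ enters only its right-hand side. By Lemma~\ref{lem:glue},
the complex null space of this system is isomorphic to $\cK$. Thus $\cK$ is
finite-dimensional, and each of (ii) and (iii) is equivalent to $\cK=\{0\}$. To
compare this with (i), note that for $U(\tau)=e^{\lambda\tau}W$ with $W$ constant,
\begin{equation}\label{eq:exp}
\dot U-\cR U=e^{\lambda\tau}\,W\Delta(\lambda),\qquad
\dot U+\cL U=-e^{\lambda\tau}\,\Delta(-\lambda)\tp W .
\end{equation}

\emph{Necessity of} (i): Suppose that $\lambda,-\lambda\in\Lambda$, where $\lambda=0$
is allowed. Choose nonzero $v,w\in\mathbb{C}^n$ with $v\tp\Delta(\lambda)=0$ and
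$w\tp\Delta(-\lambda)=0$, and put
\begin{equation}\label{eq:rankone}
U(\tau)=e^{\lambda\tau}wv\tp .
\end{equation}
Both expressions in \eqref{eq:exp} vanish, and subtracting them at $\tau=0$ gives
$(\cR U)(0)+(\cL U)(0)=\zero$. So $U$ is a nonzero element of $\cK$.

\emph{Sufficiency of} (i): Suppose that $\cK\ne\{0\}$. If $h>0$, then by
Lemma~\ref{lem:derivative} differentiation is a linear map of $\cK$ into itself, so
it has an eigenvector. This eigenvector is $U(\tau)=e^{\lambda\tau}W$ with
$W\ne\zero$, and \eqref{eq:two} and \eqref{eq:exp} give
\begin{equation}\label{eq:pair}
W\Delta(\lambda)=\zero,\qquad\Delta(-\lambda)\tp W=\zero .
\end{equation}
If $h=0$, then $\cK=\{W:WA+A\tp W=\zero\}$ with $A=A_0+A_1$. The map $W\mapsto WA$
preserves this space, and an eigenvector satisfies $WA=\lambda W=-A\tp W$, which is
again \eqref{eq:pair}. In both cases $\Delta(\lambda)$ and $\Delta(-\lambda)$ are
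singular, so (i) fails.
\end{proof}

\subsection{Passage to the DDEc}

For a function $U$ on $[-h,h]$, write $U^\sharp(\tau)=U(-\tau)\tp$.

\begin{lem}\label{lem:reflect}
Let $Q$ be real and symmetric. If $U$ solves \eqref{eq:two}, so does $U^\sharp$. The
solutions of the DDEc \eqref{eq:dde} are exactly the real solutions of
\eqref{eq:two} with $U=U^\sharp$.
\end{lem}

\begin{proof}
The definitions give $(\cL U^\sharp)(\tau)=(\cR U)(-\tau)\tp$,
$(\cR U^\sharp)(\tau)=(\cL U)(-\tau)\tp$, and
$\frac{d}{d\tau}U^\sharp(\tau)=-\dot U(-\tau)\tp$. Passing from $U$ to $U^\sharp$
therefore exchanges the two differential equations in \eqref{eq:two} and transposes
the last condition. This proves the first claim, and shows that the two differential
equations are equivalent when $U=U^\sharp$. The second claim follows, since
\eqref{eq:dde-dyn} and \eqref{eq:dde-alg} are the first and last parts of
\eqref{eq:two}, and \eqref{eq:dde-sym} says that $P=P^\sharp$.
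\end{proof}

\begin{thm}[cf.\ {\cite[Theorem~2 and Corollary~1]{GA}}]\label{thm:dde}
Let $h\ge0$, and let $Q$ be real and symmetric. The DDEc \eqref{eq:dde} has exactly
one solution if and only if the spectrum condition holds, and hence if and only if the
ODEc \eqref{eq:odec} has exactly one solution. In that case $P=\Omega_1$ on $[0,h]$.
\end{thm}

\begin{proof}
Under the spectrum condition, \eqref{eq:two} has a unique solution $U$, by
Theorem~\ref{thm:ode} and Lemma~\ref{lem:glue}. It is real, and uniqueness forces
$U=U^\sharp$. By Lemma~\ref{lem:reflect}, $U$ is the unique solution of the DDEc.

If the spectrum condition fails, take $U$ from \eqref{eq:rankone}. Then
$U+U^\sharp$ lies in $\cK$ and is fixed by $\sharp$. Its value $wv\tp+vw\tp$ at
$\tau=0$ is nonzero, because the associated quadratic form $2(w\tp z)(v\tp z)$ is a
product of nonzero linear forms in $z$. So the real or the imaginary part of
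$U+U^\sharp$ is a nonzero solution of the DDEc with $Q=\zero$. Adding it to any
solution for the given $Q$ produces a different one.
\end{proof}

\section{Analytic Solution}\label{sec:analytic}

Stack the columns of $\Omega_1,\dots,\Omega_6$ into a vector $\omega\in
\mathbb{R}^{n_s}$. Then \eqref{eq:ode} takes the form $\dot\omega=E\omega$, and
\eqref{eq:ode-alg}--\eqref{eq:ode-zero} take the form $F_1\omega(0)+F_2\omega(h)=q$,
where $q$ consists of the stacked columns of $-Q$ followed by zeros. Kronecker
product expressions for these matrices, up to row operations on the boundary
conditions, are listed in \cite[Sec.~IV]{GA}.

\begin{cor}[cf.\ {\cite[Corollary~2]{GA}}]
The matrix $F_1+F_2e^{Eh}$ is invertible exactly when the spectrum condition holds.
In that case, for real symmetric $Q$ and $0\le\tau\le h$, the stacked columns of
$P(\tau)$ are the first $n^2$ entries of $e^{E\tau}(F_1+F_2e^{Eh})^{-1}q$.
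\end{cor}

\begin{proof}
This is the matrix of the square system in the proof of Theorem~\ref{thm:ode}. The
formula follows from Theorem~\ref{thm:dde}.
\end{proof}

\begin{exmp}
Take the scalar equation $\dot x(t)=-\frac12\int_{-\pi}^0x(t+\theta)\,d\theta$, so
that $h=\pi$ and
\[
(\cR U)(\tau)=-\frac12\int_{\tau-\pi}^{\tau}U(s)\,ds,\qquad
(\cL U)(\tau)=-\frac12\int_{\tau}^{\tau+\pi}U(s)\,ds .
\]
Both $\cos\tau$ and $\sin\tau$ belong to $\cK$. On their span, differentiation has the
eigenvalues $\pm i$, and these are zeros of
$\Delta(\lambda)=\lambda+(1-e^{-\pi\lambda})/(2\lambda)$. For $U=\sin\tau$ we have
$U+U^\sharp=0$. Thus symmetrizing a nonzero homogeneous solution can give zero, which
is why the proof of Theorem~\ref{thm:dde} uses the particular solution
\eqref{eq:rankone}.
\end{exmp}

\begin{rem}\label{rem:general}
The exponential form of $A_D$ served only to connect \eqref{eq:two} with a square
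linear system. Let $h>0$, and let $\eta$ be any real $n\times n$ matrix measure of
finite variation on $[-h,0]$. On $C([-h,h];\mathbb{C}^{n\times n})$ define
\[
(\cT U)(\tau)=U(0)+(\cR U)(0)+(\cL U)(0)+
\begin{cases}
\int_0^\tau(\cR U)(s)\,ds,&\tau\ge0,\\[3pt]
\int_\tau^0(\cL U)(s)\,ds,&\tau\le0 .
\end{cases}
\]
Then \eqref{eq:two} is equivalent to $U-\cT U=Q$: the value of this equation at
$\tau=0$ is the last part of \eqref{eq:two}, and its derivative gives the other two.
The operator $\cT$ maps bounded sets to bounded, uniformly Lipschitz families, so it
is compact by the Arzel\`a--Ascoli theorem. For a compact operator $\cT$ on a Banach
space, the Fredholm alternative \cite[Theorem~6.6]{Br} states that $\ker(I-\cT)$ is
finite-dimensional, and that $I-\cT$ is onto if and only if it is one-to-one. This
replaces the count of equations in the proof of Theorem~\ref{thm:ode}.
Lemmas~\ref{lem:derivative} and~\ref{lem:reflect} and the remaining steps are
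unchanged. We recover the known criterion \cite{Hu,KhBook} for
$\dot x(t)=\int d\eta(\theta)\,x(t+\theta)$: for real symmetric $Q$, the equations
$\dot P=\cR P$ on $[0,h]$, $P=P^\sharp$, and $(\cR P)(0)+(\cL P)(0)=-Q$ have exactly
one continuous real solution if and only if $\Lambda\cap(-\Lambda)=\emptyset$.
\end{rem}

\section{Conclusion}\label{sec:conclusion}

For system \eqref{eq:sys}, the solvability criterion of \cite{GA} rests on the
identity \eqref{eq:fubini}. That identity makes the space of homogeneous solutions
invariant under differentiation, and each eigenvalue of differentiation on this space
is a characteristic root whose negative is also a root. With the Fredholm alternative
in place of the count of equations, the same reasoning treats the delay Lyapunov
equation for any retarded system given by a matrix measure of finite variation on a
bounded delay interval.

\end{document}
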